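# Exponential inequalities with the exact variance

Claude

*Autonomous unpublished manuscript*

*General concentration inequalities measure the deviations of a function of independent random variables against an upper bound on its variance, such as the Efron–Stein bound. We show that in three broad situations one of the two tails obeys Bernstein's inequality with the variance itself, and with the constant given by the central limit theorem. This holds for monotone supermodular functions. It holds for convex Lipschitz functions of real variables whose laws satisfy Cheeger's inequality. For suprema of bounded empirical processes it holds up to an unavoidable term of the order of the mean, so that the true variance replaces the weak variance in the lower-tail half of Talagrand's inequality. All these bounds come from one induction. We apply them to subgraph counts, where we also obtain a third moment criterion for asymptotic normality, to the minimum of the empirical risk, and to first-passage percolation.*

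## 1. Introduction

Let $Z$ be a function of independent random variables. Talagrand's method [22], [23], Marton's coupling [16] and the entropy method bound the tails of $Z$ in terms of a proxy for its variance. In the exponential Efron–Stein inequalities of Boucheron, Lugosi and Massart [5], the proxy is the sum of the squared effects of resampling one variable. Those authors point out the price in their Section 6: they fall short of Janson's inequality because the Efron–Stein bound overestimates the variance. For subgraph counts the loss is a constant factor. For passage times, spin glasses and many suprema it is unbounded, a phenomenon known as superconcentration [6].

We ask when the variance itself can be put in the exponent. The known answers are mostly Gaussian. Paouris and Valettas [18] proved that a convex function of a Gaussian vector has a Gaussian lower tail on the scale of its standard deviation, and Chen [7] obtained the bound $\exp(-t^2/2\operatorname{Var}Z)$. Tanguy [24] and Dung [11] have similar results for monotone functions of a Gaussian vector whose second derivatives all have one sign. Tanguy raises the problem of obtaining the variance for other product measures.

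Here we give a method that works on any product space. Suppose that the decrease of $Z$ under a change of several variables is at most a sum of one-variable terms. We show that each term may be replaced by its conditional expectation given the variables up to that one. These conditional expectations are then compared with the martingale differences of $Z$, whose second moments add up to the variance exactly.

Section 2 states the general inequalities and Section 3 proves them. Section 4 compares them with earlier work and shows their limits. The remaining sections treat suprema of empirical processes, subgraph counts, the minimum of the empirical risk, and first-passage percolation.

## 2. Main inequalities

Let $X=(X_1,\dots,X_n)$ have independent components with values in a standard Borel space $\mathcal X$, and let $Z=f(X)$. Write $X_i^j=(X_i,\dots,X_j)$. Let $X'$ be an independent copy of $X$, and let $X^{(i)}$ be $X$ with $X_i$ replaced by $X_i'$. Put
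$$d_i=\mathbb E[Z\mid X_1^i]-\mathbb E[Z\mid X_1^{i-1}],\qquad \sigma^2=\operatorname{Var}Z=\sum_{i=1}^n\mathbb Ed_i^2,\qquad \phi(u)=e^u-u-1 .$$
All functions are measurable. Except in Theorem 3, $f$ and the functions $\alpha_i$, $\Delta_i$ below are bounded.

The first result shows the method in its simplest form.

**Theorem 1.** *Suppose that there are functions $\alpha_i\ge0$ such that $f(x)-f(y)\le\sum_i\alpha_i(x)\mathbb 1_{x_i\ne y_i}$ for all $x,y$. Let*
$$v=\sum_{i=1}^n\mathbb E\Big[\big(\mathbb E[\alpha_i(X)\mid X_1^i]\big)^2\Big].$$
*Then $\mathbb P[Z\le\mathbb EZ-t]\le e^{-t^2/2v}$ for all $t>0$.*

To reach the variance we allow signed terms. A *certificate* for $f$ is a family of functions $\Delta_i:\mathcal X^n\times\mathcal X\to\mathbb R$ such that $\Delta_i(x,x_i)=0$ and
$$f(x)-f(y)\le\sum_{i=1}^n\Delta_i(x,y_i)\qquad\text{for all }x,y\in\mathcal X^n. \tag{2.1}$$
The subgradient of a convex function gives a certificate, and so does the maximizer in a maximum of sums. Define
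$$A_i=\mathbb E[\Delta_i(X,X_i')\mid X_1^i],\qquad B_i=\mathbb E[\Delta_i(X^{(i)},X_i)\mid X_1^i],\qquad \Gamma=\sum_{i=1}^n\mathbb E\Delta_i(X,X_i').$$
Since $\mathbb E[f(X)-f(X^{(i)})]=0$, the number $\Gamma\ge0$ is the total expected slack in (2.1) when one variable at a time is resampled.

**Theorem 2.** *Suppose that $f$ has a certificate with $|\Delta_i|\le b$, and let $v=\sum_i\mathbb E\max(A_i^2,B_i^2)$. For all $\lambda,t>0$,*
$$\log\mathbb Ee^{-\lambda(Z-\mathbb EZ)}\le\frac{v}{b^2}\phi(\lambda b),\qquad \mathbb P[Z\le\mathbb EZ-t]\le\exp\Big(-\frac{t^2}{2v+2bt/3}\Big). \tag{2.2}$$
*Moreover,*
$$v\le\sigma^2+4b\Gamma\qquad\text{and}\qquad \sqrt v\le\sigma+\Big(\sum_i\mathbb E(A_i+B_i)^2\Big)^{1/2}. \tag{2.3}$$

For a sum with its natural certificate, $\Gamma=0$ and this is Bennett's inequality. In the next two situations no correction to the variance is needed.

Call a real random variable with distribution function $H$ *$L$-regular* if
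$$2H(t)(1-H(t))\le L\,H'(t)\qquad\text{for almost every }t .$$
Up to a factor 2 in the constant, this is Cheeger's inequality on the line [3]. The uniform law on $[0,1]$ has $L=1/2$, and the standard exponential law has $L=2$. Log-concave laws are regular, and so are laws on a bounded interval with density bounded below.

Let $\mathcal C_n$ be the class of functions $f(x)=f_0(x)+\sum_ik_i(x_i)$ on $\mathbb R^n$ such that $f_0$ is convex, and both $f$ and $f_0$ are 1-Lipschitz in each coordinate. It contains all convex functions that are 1-Lipschitz in each coordinate.

**Theorem 3.** *If the $X_i$ are $L$-regular and $f\in\mathcal C_n$, then*
$$\log\mathbb Ee^{-\lambda(Z-\mathbb EZ)}\le\frac{\lambda^2\sigma^2}{2(1-7L\lambda/3)},\qquad 0<\lambda<\frac3{7L}, \tag{2.4}$$
*and hence, for all $x>0$,*
$$\mathbb P\Big[Z\le\mathbb EZ-\sigma\sqrt{2x}-\tfrac73Lx\Big]\le e^{-x}.$$
*Conversely, let $X_1,X_2,\dots$ be i.i.d. Suppose that for some $\lambda,C>0$ the left side of (2.4) is at most $C\sigma^2$ for all $n$ and all bounded $f\in\mathcal C_n$. Then $X_1$ is $(4/\lambda)$-regular.*

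Now let $\mathcal X\subset\mathbb R$. The function $f$ is *supermodular* if its increment when one coordinate is raised is a nondecreasing function of the other coordinates. For such functions the martingale differences may be treated as though they were independent, whatever the laws of the $X_i$.

**Theorem 4.** *If $f$ is nondecreasing and supermodular, then for all $\lambda>0$,*
$$\log\mathbb Ee^{-\lambda(Z-\mathbb EZ)}\le\sum_{i=1}^n\mathbb E\log\mathbb E\big[e^{-\lambda d_i}\mid X_1^{i-1}\big].$$
*In particular, if $d_i\ge-b$ for all $i$, then (2.2) holds with $v=\sigma^2$.*

The last result extends this comparison beyond exponential test functions.

**Theorem 5.** *Let $f$ be nondecreasing and supermodular. Let $d_1^*,\dots,d_n^*$ be independent, with $d_i^*$ distributed as $d_i$. For every differentiable $\chi:\mathbb R\to\mathbb R$ with convex derivative,*
$$\mathbb E\chi(Z-\mathbb EZ)\ge\mathbb E\chi(d_1^*+\dots+d_n^*).$$

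## 3. Proofs of the main inequalities

Fix $\lambda>0$ and a certificate, and define
$$F_i(y_1^i)=-\frac1\lambda\log\mathbb Ee^{-\lambda f(y_1^i,X_{i+1}^n)},\qquad D_i(x_1^i,y)=\mathbb E\Delta_i\big((x_1^i,X_{i+1}^n),y\big).$$
When $i$, $x_1^{i-1}$ and $y_1^{i-1}$ are fixed, we write $\mu$ for the law of $X_i$ and, for $x,y\in\mathcal X$,
$$F(y)=F_i(y_1^{i-1},y),\qquad D(x,y)=D_i\big((x_1^{i-1},x),y\big),\qquad g(x)=\mathbb Ef(x_1^{i-1},x,X_{i+1}^n).$$
Thus $d_i=g(X_i)-\int g\,d\mu$ when $X_1^{i-1}=x_1^{i-1}$. Applying (2.1) to points that differ only in coordinate $i$ gives
$$D(x,x)=0,\qquad D(x,y)\ge g(x)-g(y). \tag{3.1}$$
All these expectations are finite in our applications, by boundedness or by Lemma 7 below.

Theorems 1 to 4 follow from the next reduction to one variable.

**Proposition 6.** *Suppose that bounded functions $c_i(x_1^{i-1})$ have the following property. For all $i$, $x_1^{i-1}$ and $y_1^{i-1}$, every $\mu$-integrable function $G$ with*
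$$G(x)-F(y)\le D(x,y)\qquad\text{for all }x,y\in\mathcal X \tag{3.2}$$
*satisfies*
$$\log\int e^{-\lambda F}d\mu+\lambda\int G\,d\mu\le c_i(x_1^{i-1}). \tag{3.3}$$
*Then $\log\mathbb Ee^{-\lambda(Z-\mathbb EZ)}\le\sum_i\mathbb Ec_i(X_1^{i-1})$.*

*Proof.* Let $G_i(x_1^i)$ be obtained from $f(x)-\lambda^{-1}\sum_{j>i}c_j(x_1^{j-1})$ by integrating out $x_{i+1},\dots,x_n$. We show by downward induction on $i$ that
$$G_i(x_1^i)-F_i(y_1^i)\le\sum_{j\le i}\mathbb E\Delta_j\big((x_1^i,X_{i+1}^n),y_j\big)\qquad\text{for all }x_1^i,\ y_1^i. \tag{3.4}$$
For $i=n$ this is (2.1). Assume it for $i$, fix $x_1^{i-1}$ and $y_1^{i-1}$, and set
$$G(x)=G_i(x_1^{i-1},x)-\sum_{j<i}\mathbb E\Delta_j\big((x_1^{i-1},x,X_{i+1}^n),y_j\big).$$
Then (3.4) is exactly (3.2). Hence (3.3) holds, that is,
$$\int G\,d\mu-\lambda^{-1}c_i(x_1^{i-1})\le F_{i-1}(y_1^{i-1}).$$
This is (3.4) for $i-1$. The case $i=0$ is the assertion. □

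The variables $x_i$ are only ever averaged linearly in this argument. This is why the certificate enters through conditional expectations, and why the conclusion involves only the mean of $c_i$.

**Proof of Theorem 1.** Take $\Delta_i(x,y)=\alpha_i(x)\mathbb 1_{x_i\neq y}$. Then $D(x,y)=a(x)\mathbb 1_{x\ne y}$, where $a(x)=\mathbb E\alpha_i(x_1^{i-1},x,X_{i+1}^n)$. Let $m=\inf F$ and $w=\min(F-m,a)\ge0$. By (3.2), $G\le m+w\le F$. The left side of (3.3) is therefore at most
$$\log\int e^{-\lambda w}d\mu+\lambda\int w\,d\mu\le\int\phi(-\lambda w)\,d\mu\le\frac{\lambda^2}2\int a^2d\mu .$$
Proposition 6 gives $\log\mathbb Ee^{-\lambda(Z-\mathbb EZ)}\le\lambda^2v/2$, and Markov's inequality finishes the proof. □

**Proof of Theorem 2.** Put
$$A(x)=\int D(x,y)\,\mu(dy),\qquad B(y)=\int D(x,y)\,\mu(dx),$$
so that $A_i=A(X_i)$ and $B_i=B(X_i)$. Let $\nu=\rho\mu$ be the probability measure whose density is proportional to $e^{-\lambda F}$. With $\psi(r)=r\log r-r+1$, we have
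$$\log\int e^{-\lambda F}d\mu=-\lambda\int F\,d\nu-\int\psi(\rho)\,d\mu. \tag{3.5}$$

The measures $\eta_-=(1-\rho)_+\mu$ and $\eta_+=(\rho-1)_+\mu$ have a common mass $\tau$. Let $\kappa=\min(\rho,1)\mu$, which has mass $1-\tau$, and let $\bar\kappa$ be its image on the diagonal of $\mathcal X^2$. Define
$$\pi=(1-\tau)\bar\kappa+\eta_-\otimes\kappa+\mu\otimes\eta_+ .$$
The first marginal of $\pi$ is $(1-\tau)(\kappa+\eta_-)+\tau\mu=\mu$. The second is $\kappa+\eta_+=\nu$. Since $\kappa=\mu-\eta_-$ and $D$ vanishes on the diagonal,
$$\int D\,d\pi=\int A\,d\eta_-+\int B\,d\eta_+-\iint D\,d\eta_-\,d\eta_- .$$
The double integral is nonnegative, because $D(x,y)+D(y,x)\ge0$ by (3.1). Integrating (3.2) against $\pi$ and using (3.5), we bound the left side of (3.3) by
$$\int\big[\lambda A(1-\rho)_++\lambda B(\rho-1)_+-\psi(\rho)\big]d\mu\le\int\max\{\phi(-\lambda A),\phi(\lambda B)\}\,d\mu .$$
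Here we used Young's inequality $s(r-1)-\psi(r)\le\phi(s)$, valid for all real $s$.

The function $\phi(u)/u^2$ is increasing, and $|A|,|B|\le b$. So the last integrand is at most $\max(A^2,B^2)\phi(\lambda b)/b^2$. Proposition 6 gives the first inequality in (2.2). The second follows from it as in the usual proof of Bernstein's inequality.

By (3.1), $-B_i\le d_i\le A_i$, and all three variables lie in $[-b,b]$. Hence $A_i^2-d_i^2\le2b(A_i-d_i)$ and $B_i^2-d_i^2\le2b(B_i+d_i)$. Both right sides are nonnegative, so
$$\max(A_i^2,B_i^2)\le d_i^2+2b(A_i+B_i).$$
Since $\sum_i\mathbb EA_i=\sum_i\mathbb EB_i=\Gamma$, the first bound in (2.3) follows. The second follows from $\max(|A_i|,|B_i|)\le|d_i|+A_i+B_i$ and Minkowski's inequality. □

We turn to Theorem 3. If $Y$ is $L$-regular, $Y'$ is an independent copy and $q\ge0$, then
$$\mathbb E\int_{Y\wedge Y'}^{Y\vee Y'}q(t)\,dt=\int2H(1-H)\,q\,dt\le L\,\mathbb Eq(Y). \tag{3.6}$$
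The next lemma is a moment iteration of a familiar kind; compare [3].

**Lemma 7.** *If $Y$ is $L$-regular, $u$ is 1-Lipschitz and $W=u(Y)-\mathbb Eu(Y)$, then $\mathbb EW^2\le9L^2$ and*
$$\log\mathbb Ee^{\lambda W}\le\frac{\lambda^2\,\mathbb EW^2}{2(1-4L|\lambda|/3)},\qquad|\lambda|<\frac3{4L}.$$

*Proof.* Let $Q$ be locally Lipschitz with $|Q'|\le q$ almost everywhere, and let $M$ be a median of $Q(Y)$. By (3.6),
$$\mathbb E|Q(Y)-M|\le\mathbb E|Q(Y)-Q(Y')|\le L\,\mathbb Eq(Y).$$
Taking $Q=u$ shows that $u(Y)$ is integrable. It also shows that a median $m$ of $W$ satisfies $|m|\le\mathbb E|W-m|\le\min(L,\mathbb E|W|)$. Taking $Q(Y)=W|W|^k$ with $k\ge1$ gives
$$\mathbb E|W|^{k+1}\le|m|^{k+1}+(k+1)L\,\mathbb E|W|^k\le(k+2)L\,\mathbb E|W|^k .$$
The case $k=1$ yields $\mathbb EW^2\le9L^2$. For $k\ge2$, induction gives
$$\mathbb E|W|^k\le\frac{(k+1)!}6L^{k-2}\,\mathbb EW^2\le\frac{k!}2\Big(\frac{4L}3\Big)^{k-2}\mathbb EW^2 .$$
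Now sum the exponential series. □

**Proof of Theorem 3.** Let $(s_1(x),\dots,s_n(x))$ be the subgradient of $f_0$ at $x$ of least Euclidean norm. Then $\Delta_i(x,y)=s_i(x)(x_i-y)+k_i(x_i)-k_i(y)$ is a certificate. Writing $k=k_i$, we get
$$D(x,y)=s(x)(x-y)+k(x)-k(y),$$
where $s(x)$ is a subgradient at $x$ of the convex function $g-k$. Both $F$ and $\tilde F=F-k$ are 1-Lipschitz, because $f$ and $f-k_i$ are 1-Lipschitz in coordinate $i$.

Let $G$ satisfy (3.2), and put $q=F-G\ge0$ and $r=g-F$. We show that a small gap $q$ forces $r$ to be nearly constant. Taking $y=x+h$ in (3.2) gives
$$q(x)\ge h\,s(x)+\tilde F(x)-\tilde F(x+h)\qquad\text{for all }x,h\in\mathbb R .$$
For $a<c$, the Lipschitz property yields
$$\int_a^c\big(\tilde F(x+h)-\tilde F(x)\big)dx=\int_0^h\big(\tilde F(c+t)-\tilde F(a+t)\big)dt\le h\big(\tilde F(c)-\tilde F(a)\big)+h^2 .$$
Also $\int_a^cs(x)\,dx=(g-k)(c)-(g-k)(a)$. Therefore $\int_a^cq(x)\,dx\ge h(r(c)-r(a))-h^2$. Optimizing over $h$ gives
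$$\big(r(c)-r(a)\big)^2\le4\int_a^cq(x)\,dx .$$
By (3.6), it follows that $\operatorname{Var}_\mu r\le w^2$, where $w=(2L\int q\,d\mu)^{1/2}$.

Let $\sigma_i^2=\operatorname{Var}_\mu g\le 9L^2$. Then $\operatorname{Var}_\mu F\le(\sigma_i+w)^2$. By Lemma 7, the left side of (3.3) is at most
$$\frac{\lambda^2(\sigma_i+w)^2}{2(1-4L\lambda/3)}-\frac{\lambda w^2}{2L}\le\frac{\lambda^2\sigma_i^2}{2(1-7L\lambda/3)},$$
where we maximized over $w$. The number $\sigma_i^2$ is the conditional second moment of $d_i$, so Proposition 6 gives (2.4). Markov's inequality, optimized in $\lambda$, gives the tail bound.

For the converse, fix $t<u$ and $p$ with $H(u)<p<1$, and let
$$f(x)=\min_{t\le s\le u}\sum_{i=1}^n\int_s^u\big(p-\mathbb 1_{x_i\le y}\big)\,dy=\min_{t\le s\le u}\sum_{i=1}^n\big[(x_i-s)_+-(1-p)(u-s)\big]-\sum_{i=1}^n(x_i-u)_+ .$$
The bracket is jointly convex in $(x_i,s)$, so the minimum on the right is convex in $x$. The two expressions show that $f\in\mathcal C_n$.

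We have $-n(u-t)\le Z\le0$. Moreover $Z=0$ unless more than $pn$ of the $X_i$ are at most $u$, an event of exponentially small probability. Thus $\mathbb EZ$ and $\sigma^2$ tend to zero as $n\to\infty$, and by hypothesis $\mathbb Ee^{-\lambda Z}$ stays bounded.

On the other hand, the choice $s=t$ gives $-Z\ge(u-t)\sum_i(\mathbb 1_{X_i\le t}-p)$. With $h=\lambda(u-t)$, boundedness therefore forces $1+H(t)(e^h-1)\le e^{ph}$. Letting $p\downarrow H(u)$, we obtain
$$H(t)\le\frac{e^{H(u)h}-1}{e^h-1}=H(u)-\frac h2H(u)(1-H(u))+O(h^2).$$
Letting $t\uparrow u$ gives $H'(u)\ge\lambda H(u)(1-H(u))/2$ wherever $H$ is differentiable. □

The last two theorems use a standard consequence of Chebyshev's association inequality.

**Lemma 8.** *Let $U$ and $V$ be bounded, centered, nondecreasing functions of one real random variable. Then $\mathbb E\theta(U)\le\mathbb E\theta(U+V)$ for every convex $\theta$.*

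*Proof.* We have $\theta(U+V)\ge\theta(U)+\theta'_+(U)V$, and $\mathbb E[\theta'_+(U)V]\ge0$ by association. □

**Proof of Theorem 4.** Let $\Delta_i(x,y)$ be the decrease of $f(x)$ when $x_i$ alone is replaced by $\min(x_i,y)$. Pass from $x$ to $x\wedge y$ one coordinate at a time. By supermodularity, step $i$ decreases $f$ by at most $\Delta_i(x,y_i)$. Since $f(y)\ge f(x\wedge y)$, this is a certificate, and $D(x,y)=(g(x)-g(y))_+$.

Given $G$ satisfying (3.2), set $\omega(t)=\sup_x\,[G(x)-(g(x)-t)_+]$. Then $G\le\omega\circ g\le F$, and both $\omega(t)$ and $t-\omega(t)$ are nondecreasing. Let $W=g(X_i)$. By Lemma 8, the left side of (3.3) is at most
$$\log\mathbb Ee^{-\lambda(\omega(W)-\mathbb E\omega(W))}\le\log\mathbb Ee^{-\lambda(W-\mathbb EW)} .$$
Now apply Proposition 6. If $d_i\ge-b$, the last expression is at most $\operatorname{Var}(W)\,\phi(\lambda b)/b^2$, which gives the second assertion. □

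**Proof of Theorem 5.** Take the $d_i^*$ independent of $X$, and let $M_i=d_1+\dots+d_i$. The class of admissible $\chi$ is closed under averaging of translates. So it is enough to prove
$$\mathbb E\chi(M_i)\ge\mathbb E\chi(M_{i-1}+d_i^*) \tag{3.7}$$
and then to replace $d_n,\dots,d_1$ in turn.

Write $U=X_1^{i-1}$, $M_{i-1}=m(U)$ and $d_i=\delta(U,X_i)$. The function $m$ is nondecreasing, and $|m|\le R$ for some $R$. Let $\Psi(s,u)=\mathbb E\chi(s+\delta(u,X_i))$. If $u\le u'$ coordinatewise, then $\delta(u,\cdot)$ and $\delta(u',\cdot)-\delta(u,\cdot)$ are centered and nondecreasing. Lemma 8 with $\theta=\chi'(s+\cdot)$ shows that $\partial_s\Psi(s,u)$ is nondecreasing in $u$.

With $U'$ an independent copy of $U$, the difference of the two sides of (3.7) is
$$\mathbb E\Psi(m(U),U)-\mathbb E\Psi(m(U),U')=\int_{-R}^R\operatorname{Cov}\big(\mathbb 1_{m(U)>s},\,\partial_s\Psi(s,U)\big)\,ds .$$
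Each covariance is nonnegative by Harris's inequality [12]: nondecreasing functions of independent variables are nonnegatively correlated. □

## 4. Corollaries and comparison with earlier results

Under the hypothesis of Theorem 1, Marton's coupling [16] gives a Gaussian lower tail with variance factor $\sum_i\mathbb E\alpha_i(X)^2$; see Samson [20]. Theorem 1 improves on this by Jensen's inequality. Proposition 6 is a dual form of Marton's sequential coupling, in the style of the inductions of Maurey [17] and Samson [21]. The additional ingredient is that the coupling is adapted to the order of the variables. In Gaussian space, adapted drifts play this role in the work of Lehec [15] and Chen [7]. The use of association in Theorem 5 follows Janson [13] and Theorem 6 of [5].

The gain in Theorem 1 can be expressed as an overlap. Let $X^{i,s}$ be obtained from $X$ by keeping coordinate $i$, keeping each other coordinate independently with probability $s$, and resampling the rest.

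**Corollary 9.** *Theorem 1 remains true with*
$$v=\sum_{i=1}^n\int_0^1\mathbb E\big[\alpha_i(X)\,\alpha_i(X^{i,s})\big]\,ds .$$

*Proof.* Order the coordinates by independent uniform labels. Given that $i$ has label $s$, the other coordinates precede it independently with probability $s$. So the displayed quantity is the average over all orders of the $v$ of Theorem 1, and some order does at least as well. □

For a configuration function in the sense of Talagrand [22], $\alpha_i$ indicates membership of an optimal configuration. The classical variance factor is $\mathbb EZ$, the mean size of that configuration [4]. Corollary 9 replaces it by the mean overlap of the optimal configurations of two correlated samples. Chatterjee [6] showed for Gaussian fields that a small overlap implies a small variance. Here it implies a Gaussian lower tail on the smaller scale, on any product space.

Outside the Gaussian setting, Paouris and Valettas treated monotone convex functions of chi-squared variables [18]. For convex functions of log-concave vectors they proved a bound of order $e^{-ct/\sigma}$ [19]. Theorem 3 needs neither monotonicity nor log-concavity. It gives $\exp(-(1-o(1))t^2/2\sigma^2)$ in the whole range $t=o(\sigma^2/L)$. Theorem 4 answers, in Bernstein form, the question of Tanguy [24] for functions with bounded increments.

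Two examples show what cannot be improved. Let $S=\sum_i\epsilon_i$ be a sum of $n$ independent signs, and let $a\sim n^{2/3}$ be an integer with the parity of $n$. Then $\mathbb E(S-a)_+^2\to0$, while $\mathbb P[S\ge2a]=\exp(-(2+o(1))a^2/n)$.

*The other tail.* The variable $Z=(S-a)_+$ is a convex, nondecreasing, supermodular function of the signs, and its variance tends to zero. Yet $\mathbb P[Z\ge a]$ is far larger than $e^{-ca}$ for every fixed $c>0$. So the upper tail obeys no Bernstein inequality with the true variance.

*The correction term.* The supremum of a Rademacher process
$$Z=\max\Big\{\sum_i\theta_i\epsilon_i:\ \theta\in\{-1,1\}^n,\ \sum_i\theta_i\le a\Big\}=n-(S-a)_+$$
has $\sigma\to0$. Its natural certificate has $b=2$ and $\Gamma=\mathbb EZ\sim n$. Taking $t\sim a$ shows that a lower-tail bound $\exp(-t^2/(2v+Ct))$, with $C$ fixed, requires $v\ge(1/4-o(1))n$. So a term of order $b\Gamma$ is needed in (2.3).

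## 5. Suprema of empirical and Rademacher processes

Let $\Theta$ be finite, and let each function $h_{\theta,i}:\mathcal X\to\mathbb R$ have oscillation at most $b$. Consider
$$Z=\max_{\theta\in\Theta}\sum_{i=1}^nh_{\theta,i}(X_i).$$
Let $J=J(X)$ be the maximizer, with ties broken by a fixed rule, and let $\operatorname{Ent}(J)\le\log|\Theta|$ be its Shannon entropy. Put $\tilde h_{\theta,i}=h_{\theta,i}-\mathbb Eh_{\theta,i}(X_i)$.

**Theorem 10.** *Let $\Gamma=\mathbb E\sum_i\tilde h_{J,i}(X_i)$, which equals $\mathbb EZ$ for a centered process. Then (2.2) holds with*
$$v=\min\Big\{\sigma^2+4b\Gamma,\ \big(\sigma+b\sqrt{8\operatorname{Ent}(J)}\big)^2\Big\}.$$

*Proof.* Use the certificate $\Delta_i(x,y)=h_{J(x),i}(x_i)-h_{J(x),i}(y)$. The first bound is then immediate from (2.3).

For the second, let $\pi_i$ be the conditional law of $J$ given $X_1^i$. Then
$$A_i=\sum_\theta\pi_i(\theta)\tilde h_{\theta,i}(X_i),\qquad B_i=\mathbb E[A_i\mid X_1^{i-1}]-\sum_\theta\pi_{i-1}(\theta)\tilde h_{\theta,i}(X_i).$$
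The last sum has conditional mean zero given $X_1^{i-1}$. Hence
$$A_i+B_i=R_i+\mathbb E[R_i\mid X_1^{i-1}],\qquad\text{where } R_i=\sum_\theta(\pi_i-\pi_{i-1})(\theta)\,\tilde h_{\theta,i}(X_i).$$
Pinsker's inequality gives $R_i^2\le2b^2K(\pi_i\|\pi_{i-1})$, where $K$ is the Kullback–Leibler divergence. By the chain rule for mutual information, $\sum_i\mathbb EK(\pi_i\|\pi_{i-1})=\operatorname{Ent}(J)$. Thus $\sum_i\mathbb E(A_i+B_i)^2\le8b^2\operatorname{Ent}(J)$, and (2.3) applies. □

For centered functions with values in $[-1,1]$ we obtain
$$\mathbb P[Z\le\mathbb EZ-t]\le\exp\Big(-\frac{t^2}{2\operatorname{Var}Z+16\,\mathbb EZ+4t/3}\Big). \tag{5.1}$$
This extends to countable classes by monotone approximation. Talagrand's inequality [23], in the form due to Klein and Rio [14], has denominator $2w+4\mathbb EZ+2t$, where $w=\sup_\theta\operatorname{Var}\sum_ih_{\theta,i}(X_i)$ is the weak variance. They also show that $\operatorname{Var}Z\le w+2\mathbb EZ$. So (5.1) contains their lower-tail bound up to the coefficient of $\mathbb EZ$. Its variance factor is of smaller order whenever $\operatorname{Var}Z+\mathbb EZ=o(w)$.

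Theorem 2 also applies to smooth maxima. Consider the Sherrington–Kirkpatrick free energy with $\pm1$ couplings,
$$Z=\log\sum_{s\in\{-1,1\}^N}\exp\Big(\frac\beta{\sqrt N}\sum_{i<j}\epsilon_{ij}s_is_j\Big).$$
Its gradient in the couplings gives a certificate with $b=2\beta/\sqrt N$. The quantity $\Gamma$ is at most the expected maximum of the exponent, which is at most $\beta N$. Hence $v\le\operatorname{Var}Z+8\beta^2\sqrt N$. Chen and Lam [8] proved that $\operatorname{Var}Z=o(N)$, so $v=o(N)$. The weak variance is of order $N$.

## 6. Subgraph counts and supermodular functions

Let the $X_i$ be Bernoulli variables with means $p_i$. Every polynomial in the $X_i$ with nonnegative coefficients is nondecreasing and supermodular. This covers the number of copies of any graph in $G(n,p)$, and more generally the number of edges of a hypergraph contained in a random set of vertices.

**Theorem 11.** *Let $f$ be nondecreasing and supermodular on $\{0,1\}^n$, and suppose that all $p_i\le1/2$. Then for all $t>0$,*
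$$\mathbb P[Z\le\mathbb EZ-t]\le\exp\Big(-\frac{t^2}{2\operatorname{Var}Z}\Big).$$

*Proof.* We have $d_i=m_i(X_i-p_i)$, where $m_i\ge0$ depends only on $X_1^{i-1}$. For $u\ge0$, the second derivative of $\log\mathbb Ee^{-u(X_i-p_i)}$ is $q(1-q)$ for some $q\le p_i$, so it is at most $p_i(1-p_i)$. Theorem 4 then gives $\log\mathbb Ee^{-\lambda(Z-\mathbb EZ)}\le\lambda^2\sigma^2/2$. □

For a count $Z=\sum_\alpha I_\alpha$, Janson's inequality [13] gives this bound with $\Lambda=\sum_{\alpha\cap\beta\ne\emptyset}\mathbb EI_\alpha I_\beta$ in place of the variance, and $\Lambda\ge\operatorname{Var}Z$. The bound stated in [5] loses a further factor $2k$ for sets of size $k$. Theorem 11 removes both losses. For triangles in $G(n,1/2)$ it asymptotically doubles the exponent $t^2/2\Lambda$. The central limit theorem shows that the constant cannot be improved.

Theorem 5 shows that the distance of $Z$ from the normal law is determined, up to a constant, by its skewness. Let $\sigma>0$, let $W=(Z-\mathbb EZ)/\sigma$, and let $\xi$ be standard normal. Zolotarev's distance is
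$$\zeta_3=\sup\big\{|\mathbb E\chi(W)-\mathbb E\chi(\xi)|:\ \chi\in C^3,\ |\chi'''|\le1\big\}.$$

**Theorem 12.** *Let $f$ be nondecreasing and supermodular on $\{0,1\}^n$, and suppose that all $p_i\le p<1/2$. Then*
$$0\le\frac{\mathbb EW^3}6\le\zeta_3\le\frac{\mathbb EW^3}{2(1-2p)} .$$
*In particular, for fixed $p$, vanishing skewness implies asymptotic normality.*

*Proof.* We may take $\sigma=1$. Let $S=\sum_id_i^*$. From $d_i=m_i(X_i-p_i)$ we get
$$\mathbb ES^3=\sum_i\mathbb Ed_i^3\ge(1-2p)\sum_i\mathbb E|d_i|^3 .$$
Let $|\chi'''|\le1$. Theorem 5, applied to $x^3/6\pm\chi(x)$, gives
$$|\mathbb E\chi(W)-\mathbb E\chi(S)|\le(\mathbb EW^3-\mathbb ES^3)/6 .$$
In particular $\mathbb EW^3\ge\mathbb ES^3\ge0$. Lindeberg's replacement argument gives
$$|\mathbb E\chi(S)-\mathbb E\chi(\xi)|\le\frac{1+\mathbb E|\xi|^3}6\sum_i\mathbb E|d_i|^3\le\frac{\mathbb ES^3}{2(1-2p)} .$$
Adding the two estimates proves the upper bound. For the lower bound take $\chi(x)=x^3/6$. □

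Bhattacharya, Das and Mukherjee [2] proved a fourth moment criterion for copies of a fixed graph under vertex sampling with small $p$. Theorem 12 needs only the third moment and puts no bound on the degree of $f$.

*Remark.* Let $f$ be nondecreasing and *submodular* on $\{0,1\}^n$, with increments at most 1. Applying Theorem 4 to $x\mapsto-f(1-x)$ gives, for arbitrary $p_i$,
$$\mathbb P[Z\ge\mathbb EZ+t]\le\exp\Big(-\frac{t^2}{2\operatorname{Var}Z+2t/3}\Big).$$
For $f\ge0$ this was known with $\mathbb EZ$ in place of $\operatorname{Var}Z$ [4], [25]. The variance is never larger than the mean here, and for matroid ranks and coverage functions it can be far smaller.

## 7. Minimum of the empirical risk

Let $X_1,\dots,X_n$ be i.i.d., and let $\mathcal F$ be a finite class of loss functions with values in $[0,1]$. For $\ell\in\mathcal F$ write $L_n(\ell)=n^{-1}\sum_i\ell(X_i)$ and $L(\ell)=\mathbb E\ell(X_1)$. Let $\hat\ell$ minimize $L_n$, and put $\widehat L=L_n(\hat\ell)$.

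**Theorem 13.** *For all $t>0$,*
$$\mathbb P\big[\widehat L\ge\mathbb E\widehat L+t\big]\le\exp\Big(-\frac{t^2}{2w+2t/(3n)}\Big),$$
*where*
$$w=\min\Big\{\operatorname{Var}\widehat L+\frac4n\,\mathbb E\big[L(\hat\ell)-\widehat L\big],\ \Big(\sqrt{\operatorname{Var}\widehat L}+\frac{\sqrt{8\log|\mathcal F|}}n\Big)^2\Big\}.$$

*Proof.* Apply Theorem 10 to $Z=-n\widehat L$. Here $b=1$ and $\Gamma=n\,\mathbb E[L(\hat\ell)-\widehat L]$. □

The correction to the variance is thus the expected amount of overfitting, multiplied by $4/n$. The Efron–Stein inequality gives $\operatorname{Var}\widehat L\le\mathbb EL(\hat\ell)/n$, as in Section 7 of [5]. Hence
$$w\le\frac1n\Big(\mathbb E\widehat L+5\,\mathbb E\sup_{\ell\in\mathcal F}|L_n(\ell)-L(\ell)|\Big),$$
which recovers the upper-tail half of Theorem 19 of [5] up to constants. That theorem involves a fluctuation term of order $(\log|\mathcal F|)^{1/4}n^{-3/4}$. The second bound on $w$ shows that the scale of the upper tail exceeds the true standard deviation by at most a term of order $(\log|\mathcal F|)^{1/2}n^{-1}$.

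## 8. First-passage percolation

Give the edges of $\mathbb Z^d$ independent nonnegative weights. Let $T$ be the infimum of the total weights of the paths from $0$ to a vertex $z$.

**Theorem 14.** *If the weights are $L$-regular, then for all $d$, $z$ and $x>0$,*
$$\mathbb P\Big[T\ge\mathbb ET+\sqrt{2x\operatorname{Var}T}+\tfrac73Lx\Big]\le e^{-x}.$$

*Proof.* For large $R$, let $T_R$ be the minimum over self-avoiding paths inside $[-R,R]^d$. Then $-T_R$ is convex and 1-Lipschitz in each of finitely many weights, so it satisfies (2.4). The $T_R$ decrease to $T$ and are dominated by the weight of one fixed path, which is square integrable. Their means and variances therefore converge to those of $T$. By Fatou's lemma, $-T$ satisfies (2.4). □

Theorem 14 does not require knowing the order of $\operatorname{Var}T$. It turns any bound on the variance into a Gaussian bound on the upper tail. For example, take $d\ge2$ and i.i.d. regular weights with no atom at zero. Damron, Hanson and Sosoe [10] proved that $\operatorname{Var}T\le C\|z\|_1/\log\|z\|_1$ for $\|z\|_1>1$. With $s^2=\|z\|_1/\log\|z\|_1$, it follows that
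$$\mathbb P[T\ge\mathbb ET+us]\le e^{-cu^2}\qquad\text{for }0<u\le s .$$
The subdiffusive concentration inequalities of Benaïm and Rossignol [1] and of Damron, Hanson and Sosoe [9] give $Ce^{-cu}$.
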